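# A Reduction of LP to a Single Markov Decision Problem with Discount Factor 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplex method with Dantzig's rule is strongly polynomial for Markov decision problems (MDPs) with a fixed discount factor. We show that these problems express general linear programming (LP), up to one subtraction. Let $\{x \mid Ax=b,\ x\ge0\}$ be nonempty and bounded, where $A$ is a real $m\times n$ matrix, and let the nonzero subdeterminants of $(A,b)$ lie between $1/\Delta$ and $\Delta$ in absolute value. Without reading the costs, we construct an MDP with discount factor $1/2$ whose number of states is polynomial in $m$, $n$, and $\log\Delta$. For every real cost vector, used unchanged as the vector of rewards, the optimal value of the LP is a fixed multiple of the difference of two state values. One simplex run on one nondegenerate problem therefore solves the LP in polynomially many pivots. If $A$ is an integer matrix of full row rank and $b$ is rational, boundedness is not needed and $\Delta$ refers to $A$ alone. Among families of rational polytopes with vertices of polynomial encoding length, the representation characterizes those with polynomial-time linear optimization. Acyclic MDPs with rational data can require exponential encoding length. The construction contains a Boolean circuit for rational LP, so it gives a structure theorem and not a faster algorithm.

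**Keywords:** Linear programming, Simplex method, Markov decision problem, Tardos's algorithm.

## 1 Introduction

Ye [14] proves that the simplex method with Dantzig's rule is strongly polynomial for MDPs with a fixed discount factor. Kitahara and Mizuno [8] trace this to one property: the positive elements of all basic feasible solutions have comparable sizes. Mizuno [10] uses the cost rounding of Tardos [12] to bring this property to bear on the problem

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

when $A$ is an integer matrix. His algorithm solves up to $(m+1)n$ auxiliary problems, which are generated adaptively and are assumed to be nondegenerate. Its bound is polynomial in the largest subdeterminant of $A$, not in its logarithm. In this paper, we show that a single problem of Ye's type is enough, and that its constraints can be written down before $c$ is known.

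Let $A\in\mathbb R^{m\times n}$ with $1\le m\le n$. We write $P$ for the feasible region of (1) and $f(c)$ for the optimal value. For $\Delta\ge1$, a real matrix is *$\Delta$-conditioned* if each square submatrix $D$ satisfies

$$\det D=0\quad\text{or}\quad 1/\Delta\le|\det D|\le\Delta .$$

After denominators are cleared, any rational matrix $(A,b)$ is $\Delta$-conditioned with $\log\Delta$ polynomial in its encoding length.

By an *MDP* with $S\ge n$ states we mean a system

$$v_j=c_j+\max_{a\in\{1,2\}}\sum_{k=1}^S p_{jak}v_k\quad(j=1,\dots,S),\qquad p_{jak}\ge0,\quad\sum_kp_{jak}\le\tfrac12, \tag{2}$$

where $c_j=0$ for $j>n$. Thus the discount factor is $1/2$, the transition probabilities are $2p_{jak}$, and the process stops with the remaining probability. The system has a unique solution $v(c)$.

Suppose that $P$ is nonempty and bounded and that $(A,b)$ is $\Delta$-conditioned. Our main result, Theorem 1, gives an MDP with $S$ polynomial in $m$, $n$, and $\log\Delta$, two states $j^+,j^-$, and a number $\lambda>0$ such that

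$$f(c)=\lambda\,\bigl(v_{j^+}(c)-v_{j^-}(c)\bigr)\qquad\text{for every }c\in\mathbb R^n. \tag{3}$$

The vector $v(c)$ is the dual solution at an optimal basis of

$$\max\ \sum_{j,a}c_j\xi_{ja}\quad\text{subject to}\quad\sum_a\xi_{ka}-\sum_{j,a}p_{jak}\xi_{ja}=1\ \ (k=1,\dots,S),\quad\xi\ge0. \tag{4}$$

Every feasible $\xi$ has $\xi_{k1}+\xi_{k2}\ge1$ for each $k$ and $\sum\xi_{ja}\le2S$. Hence the feasible bases are the choices of one action per state, the problem is nondegenerate, and all basic variables lie in $[1,2S]$.

Consider a solvable standard form LP with $m'$ independent equations and $n'$ variables, in which the positive elements of all basic feasible solutions lie in $[\delta,\gamma]$. By [8], Dantzig's rule generates at most $n'\lceil m'\frac\gamma\delta\log(m'\frac\gamma\delta)\rceil$ distinct basic feasible solutions. So it solves (4) in $O(S^3\log S)$ pivots, however ties are broken.

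Theorem 2 recovers an optimal solution of (1) from this run. For an integer matrix $A$ of rank $m$ and a rational $b$, it also removes the boundedness assumption and the dependence of $S$ on $b$. Theorem 3 extends (3) to rational polytopes given by a polynomial-time optimization algorithm.

It has long been known that discounted MDPs are P-complete [11]. The resulting reduction reads the binary digits of all the data and does not give an identity in $c$. The closest earlier work is [15], which concerns questions of Hertrich and Sering [5] and Hertrich and Loho [4]. It shows that the optimal value over an *integral* polytope with polynomial-time optimization has a $(\max,+,-)$ circuit of polynomial size. Such a circuit can be turned into an acyclic MDP, so (3) follows from [15] for integral polytopes. This route cannot reach general LP: in Section 6 we give small LP problems for which every acyclic representation with rational coefficients has exponential length.

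As in [15], we run a Boolean circuit on rounded costs inside a piecewise linear computation. Two further ingredients allow arbitrary rational vertices, and irrational ones. The first is a variant of Tardos's algorithm whose index sets all lie in one chain, however the costs are rounded. The second is the use of the cycles of the MDP to solve linear equations exactly. We also borrow three standard devices: the median of shifted roundings [9], the splitting of a computation into two monotone ones (see [4]), and the rescaling of states to obtain a discount (see [1]).

Throughout, $N=\{1,\dots,n\}$. We write $A_K$ for the columns of $A$ indexed by $K$, and $A_{RB}$ for the submatrix with rows $R$ and columns $B$. Until Section 5, "polynomial" means polynomial in $m$, $n$, and $\log\Delta$.

## 2 An algorithm

In this section and the next, $P$ is nonempty and bounded and $(A,b)$ is $\Delta$-conditioned. We describe an algorithm for $f(c)$ that the MDP will simulate.

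Let $\Gamma$ be the least power of two with $\Gamma\ge4n\Delta^2$, and put $\epsilon=\Gamma^{-4n-11}$. Round the elements of $A$ and $b$ down to multiples of $\epsilon$ to get $\tilde A$ and $\tilde b$. By Cramer's rule, the inverse of a nonsingular submatrix of $A$ has elements of absolute value at most $\Delta^2$. Likewise, every positive element of a vertex of $P$ lies in $[\Delta^{-2},\Delta^2]$.

For $K\subset N$, define

$$P_K=\{x\in P\mid x_i=0\ (i\notin K)\},$$
$$\tilde P_K=\{x\ge0\mid x_i=0\ (i\notin K),\ \|x\|_1\le\Gamma/4,\ \|\tilde Ax-\tilde b\|_\infty\le\Gamma\epsilon/2\}.$$

We attach to $K$ a nonsingular submatrix $A_{RB}$ of $A_K$. Start with the empty matrix and, as long as possible, append the lexicographically first pair of a row and a column that keeps it nonsingular. At the end its Schur complement in $A_K$ vanishes, so the rows $R$ span the row space of $A_K$.

For $r\in\mathbb R^n$, let $y=y_K(r)$ be the vector that vanishes outside $R$ and satisfies $A_{RB}^Ty_R=r_B$. Let $\Pi_Kr$ equal $r-A^Ty$ on $K$ and zero elsewhere. The linear map $\Pi_K$ vanishes at $r$ exactly when $r_K$ is in the row space of $A_K$. We have

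$$r^Tx=(\Pi_Kr)^Tx+b^Ty_K(r)\ \ (x\in P_K),\qquad \Pi_{K'}\Pi_K=\Pi_{K'}\ \ (K'\subset K), \tag{5}$$
$$\|y_K(r)\|_\infty\le\Gamma\|r\|_\infty,\qquad\|\Pi_Kr\|_\infty\le\Gamma^2\|r\|_\infty. \tag{6}$$

**Algorithm**

**Step 0:** Set $K=N$, $r=c$, and $\varphi=0$.

**Step 1:** Add $b^Ty_K(r)$ to $\varphi$ and replace $r$ by $\Pi_Kr$. If $r=0$, output $\varphi$ and stop.

**Step 2:** Let $\mu=\|r\|_\infty$ and $d=r/\mu$. Take any vector $\tilde d$ of multiples of $\epsilon$ with $\|\tilde d-d\|_\infty\le\epsilon$.

**Step 3:** For each $i\in K$, compute

$$g_i=\min\{\tilde d^Tx\mid x\in\tilde P_K,\ x_i\ge2/\Gamma\}-\min\{\tilde d^Tx\mid x\in\tilde P_K\},$$

where $g_i=\infty$ if the first problem is infeasible. Take the least $t\in\{1,\dots,n+1\}$ such that no $g_i$ lies in $(\Gamma^{-4t-4},\Gamma^{-4t}]$. Replace $K$ by $\{i\in K\mid g_i\le\Gamma^{-4t-4}\}$ and go to Step 1.

The number $t$ exists because the $n+1$ intervals are disjoint. By (5), after each Step 1 we have $r=\Pi_Kc$ and $c^Tx=r^Tx+\varphi$ on $P_K$.

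To describe the sets $K$ that occur, define

$$\tau_i=\min\{c^T\bar x-f(c)\mid\bar x\text{ is a vertex of }P,\ \bar x_i>0\}\in[0,\infty].$$

A *layer* of $c$ is a set $\{i\in N\mid\tau_i\le\tau\}$ with $0\le\tau\le\infty$. The layers form a chain of at most $n+1$ sets, and the largest is $N$. If $K$ is the layer with threshold $\tau$, then every vertex of cost at most $f(c)+\tau$ belongs to $P_K$. In particular, $P_K$ contains the optimal vertices, and it contains a vertex attaining $\tau_i$ for each $i\in K$ with $\tau_i<\infty$.

The next two lemmas play the roles of Tardos's two lemmas as presented in [10]. In both, $K$ is a layer and $r=\Pi_Kc\ne0$.

**Lemma 1** *For each $i\in K$,*

$$g_i-\Gamma^3\epsilon\ \le\ \tau_i/\mu\ \le\ \Gamma^2(g_i+\Gamma^3\epsilon).$$

**Proof:** If $\|x\|_1\le\Gamma/4$, then $Ax-b$ and $\tilde Ax-\tilde b$ differ by at most $\Gamma\epsilon/2$ in each element. Hence $P_K\subset\tilde P_K$, and $\|Ax-b\|_\infty\le\Gamma\epsilon$ on $\tilde P_K$.

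We first prove an error bound of Hoffman's type [6]. Let $x\in\tilde P_K$ and $x^0\in P_K$, and put $u=x^0-x$. Consider the polyhedron of all $u'$ with $Au'=b-Ax$ such that each $u'_i$ is zero or has the sign of $u_i$. It is pointed and contains $u$. Write $u=u'+u''$, where $u'$ is a convex combination of its vertices and $u''$ is a recession direction. Each $u_i'$ lies between $0$ and $u_i$, so $x'=x+u'\in P_K$. The vertices are supported on independent columns, so $\|u'\|_\infty\le m\Delta^2\Gamma\epsilon$. Therefore

$$\|x'-x\|_1\le\Gamma^3\epsilon/16,\qquad|\tilde d^Tx-d^Tx'|\le\Gamma^3\epsilon/2 .$$

For $x\in P_K$ these bounds hold with $x'=x$. It follows that $\min_{\tilde P_K}\tilde d^Tx$ is within $\Gamma^3\epsilon/2$ of $w=\min_{P_K}d^Tx$. Note also that $d^Tx-w=(c^Tx-f(c))/\mu$ on $P_K$.

A vertex attaining $\tau_i$ lies in $\tilde P_K$ and has $i$-th element at least $\Delta^{-2}\ge2/\Gamma$. This gives the first inequality.

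For the second, assume $g_i<\infty$ and let $x$ attain the first minimum in $g_i$. Then $x_i'\ge1/\Gamma$. Write $x'$ as a convex combination of vertices of $P_K$. Those with a positive $i$-th element have total weight at least $\Gamma^{-2}$. Thus $g_i+\Gamma^3\epsilon\ge d^Tx'-w\ge\Gamma^{-2}\tau_i/\mu$. ■

**Lemma 2** *The set produced by Step 3 is a layer strictly contained in $K$.*

**Proof:** We claim that $\tau_i\ge\mu\Gamma^{-2}$ for some $i\in K$. We may assume that all $\tau_i$ with $i\in K$ are finite. Choose a vertex attaining each of them, and let $x$ be their average. Then $x\in P_K$ and $x_i\ge4/\Gamma$ for all $i\in K$.

Take $j$ with $|d_j|=1$. Since $d_B=0$, we have $j\in K-B$. Define $u$ by $u_j=-d_j$, $u_B=d_jA_{RB}^{-1}A_{Rj}$, and zero elsewhere. Then $Au=0$, $d^Tu=-1$, and $\|u\|_\infty\le\Delta^2$. So $x+\Gamma^{-2}u\in P_K$, which gives $c^Tx-f(c)\ge\mu\Gamma^{-2}$. The left side is the average of the $\tau_i$, and the claim follows.

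Let $K'$ be the new set and put $\tau'=2\mu\Gamma^{-4t-2}$. We have $\Gamma^3\epsilon\le\Gamma^{-4t-4}$. So Lemma 1 gives $\tau_i\le\tau'$ for $i\in K'$, and $\tau_i\ge\mu\Gamma^{-4t}/2>\tau'$ for $i\in K-K'$. Since $\tau'<\mu\Gamma^{-2}$, the claim shows that $K'\ne K$. Hence $\tau'$ is below the threshold of $K$, and $K'=\{i\in N\mid\tau_i\le\tau'\}$. ■

We conclude that the algorithm outputs $f(c)$ after at most $n+1$ executions of Step 1. Moreover, for a fixed $c$, *at most $n$ different vectors $d$ occur over all possible runs*. Indeed, $d$ is determined by the layer, and the algorithm stops at the smallest layer.

## 3 Simulation of the algorithm by an MDP

Consider a system of equations

$$z_j=c_j+\max\{\alpha_j^Tz,\ \alpha_j'^Tz\}, \tag{7}$$

with coefficients of arbitrary signs. Again $c_j=0$ for $j>n$. We call the system *admissible* if its variables are divided into ordered blocks as follows.

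- The first block consists of the equations $z_j=c_j$ for $j\le n$.
- Every other equation involves only its own block and earlier blocks.
- In each linear form, the coefficients on the equation's own block have absolute sum at most $1/8$.

Applying the contraction principle block by block shows that the solution is unique. A linear combination, a maximum, or a minimum of earlier variables can always be appended, using blocks of size one.

**Lemma 3** *From an admissible system we can construct an MDP with two states $j,j'$ for each variable, and numbers $\lambda_j>0$, such that $z_j(c)=\lambda_j(v_j(c)-v_{j'}(c))$ for all $c$.*

**Proof:** Take $\Lambda\ge1$ at least eight times every $\|\alpha_j\|_1$ and $\|\alpha_j'\|_1$. Divide the variables of the $k$-th block by $\Lambda^{k-1}$. The new system has the form (7), with $\|\alpha_j\|_1,\|\alpha_j'\|_1\le1/4$.

Write $\alpha=\alpha^+-\alpha^-$ for the positive and negative parts of a vector. For new vectors of variables $v$ and $h$, put

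$$L_j=(\alpha_j^-+\alpha_j'^-)^Tv+(\alpha_j^++\alpha_j'^+)^Th,$$

and consider the equations

$$h_j=L_j,\qquad v_j=c_j+\max\{L_j+\alpha_j^T(v-h),\ L_j+\alpha_j'^T(v-h)\}.$$

Each of the three linear forms has nonnegative coefficients with sum $\|\alpha_j\|_1+\|\alpha_j'\|_1\le1/2$. So this is an MDP, and $v-h$ solves the rescaled system. ■

It remains to compute $f(c)$ by an admissible system. Its solution is positively homogeneous in $c$, so the constant $1$ is not available. We say that a bit $\beta\in\{0,1\}$ is *held at level* $\nu\ge0$ if $\nu$ and $\beta\nu$ are values of variables. Three operations are available.

**(a) Boolean circuits.** Negation is $\nu-\beta\nu$, and conjunction is a minimum. Thus any polynomial-time computation on bits held at level $\nu$ can be carried out with polynomially many equations.

**(b) Change of level.** If $0\le\mu\le C\nu$ for a known constant $C$, then $\beta\mu=\min\{C\beta\nu,\mu\}$.

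**(c) Products.** If $|t|\le\nu$, then

$$\beta t=\max\{t+\beta\nu-\nu,\ -\beta\nu\}. \tag{8}$$

By (b), it is enough that $|t|\le C\nu$ for a known $C$. By summing such products, we can multiply $t$ by any signed number with finitely many binary digits, all held at level $\nu$.

Step 1 also requires division, and this is where the cycles are used.

**Lemma 4** *Let $a_1,\dots,a_Q\in\mathbb R^m$ be fixed vectors with $\|a_l\|_1\le1/(64Q)$. Suppose that $q\in\mathbb R^m$ has been computed and that bits $\beta_{il}$ are held at level $\nu$. Suppose that $y^*$ satisfies*

$$y_i^*=q_i+\sum_{l=1}^Q\beta_{il}\,a_l^Ty^*\qquad(i=1,\dots,m)$$

*and $\|y^*\|_\infty\le C\nu$ for a known $C$. Then $y^*$ can be computed by appending $O(mQ)$ variables.*

**Proof:** By (b) we may assume $C=1$. Append the block

$$u_{il}=\max\{8Q\,a_l^Ty+\beta_{il}\nu-\nu,\ -\beta_{il}\nu\},\qquad y_i=q_i+\frac1{8Q}\sum_lu_{il}.$$

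It is admissible. By (8), it is solved by $y=y^*$ and $u_{il}=8Q\beta_{il}a_l^Ty^*$, and its solution is unique. ■

**Lemma 5** *Suppose that $r$ has been computed and that the indicator vector of $K$ is held at a level $\nu\ge\|r\|_\infty$. Then $y_K(r)$ and $\Pi_Kr$ can be computed by polynomially many admissible equations, which do not depend on $K$.*

**Proof:** Let $D$ be a square submatrix of $A$ and $\tilde D$ the corresponding submatrix of $\tilde A$. Expanding $\det\tilde D$ into products of minors of $D$ and of $\tilde D-D$ gives

$$|\det\tilde D-\det D|\le\Delta\sum_{l\ge1}(n^2\epsilon)^l\le\Gamma^2\epsilon .$$

So $D$ is nonsingular if and only if $|\det\tilde D|>1/\Gamma$. A Boolean circuit containing $\tilde A$ can therefore find $R$ and $B$ from $K$.

We now write iterative refinement as a fixed point equation. Let $D=A_{RB}^T$ and $\tilde D=\tilde A_{RB}^T$. In the maximum row sum norm, $\|D^{-1}\|\le\Gamma/4$ and $\|\tilde D-D\|\le\Gamma\epsilon/4$. Hence $\|\tilde D^{-1}\|\le\Gamma/2$. The circuit rounds the elements of $\tilde D^{-1}$ to multiples of $\epsilon$, giving a matrix $X$, and computes

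$$H=I-X\tilde D=(\tilde D^{-1}-X)\tilde D.$$

The elements of $X$ are at most $\Gamma$ in absolute value. Those of $H$ are multiples of $\epsilon^2$ of absolute value at most $\Gamma\epsilon$.

Pad $X$ and $H$ with zeros to sizes $m\times n$ and $m\times m$, and let $E=A-\tilde A$. Substituting $r_B=Dy_R$ shows that $y=y_K(r)$ satisfies

$$y=Xr+Hy-XE^Ty .$$

The vector $q=Xr$ is computed by (c).

Expand the elements of $H$ and $X$ in binary, with separate digits for the two signs. Each element of $Hy-XE^Ty$ becomes a sum $\sum_l\beta_{il}a_l^Ty$. Here each $a_l$ is either a unit vector times a signed power of two of absolute value in $[\epsilon^2,\Gamma\epsilon]$, or a column of $E$ times a signed power of two of absolute value in $[\epsilon,\Gamma]$. These vectors do not depend on $K$, and

$$\|a_l\|_1\le\Gamma^2\epsilon,\qquad Q\le4n\bigl(\log_2(\Gamma/\epsilon)+1\bigr)\le\Gamma^4 .$$

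Since $\epsilon\le\Gamma^{-15}$, Lemma 4 applies, with $C=\Gamma$ by (6). Finally, $\Pi_Kr$ is obtained by (c) from the bits of $K$ and the vector $r-A^Ty$, whose elements are at most $\Gamma^2\nu$ in absolute value. ■

The rounding in Step 2 is discontinuous, so no admissible system performs it for every $c$. The bound on the number of vectors $d$ lets us get around this.

**Lemma 6** *There is an admissible system of polynomial size in which one variable equals $f(c)$ for every $c\in\mathbb R^n$.*

**Proof:** Let $T=2n^2+1$. We build $T$ copies of the algorithm, indexed by $s=0,\dots,T-1$. In Step 2, copy $s$ uses

$$t_i=T(d_i+1)/\epsilon+s,\qquad\tilde d_i=\epsilon\lfloor t_i/T\rfloor-1 .$$

Then $|\tilde d_i-d_i|\le\epsilon$, and $t_i\mu$ is a linear form in $r_i$ and $\mu$.

The integer $\lfloor t_i/T\rfloor$ lies in $[0,2/\epsilon]$. Its binary digits are found from the top by tests $t_i\ge Tk$, where $k$ is an integer and $k\mu$ is a linear form in $\mu$ and the digits already held. We implement such a test by

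$$\min\bigl\{\mu,\ \max\{0,\ (t_i-Tk+1)\mu\}\bigr\}.$$

This holds the correct answer at level $\mu$ unless $Tk-1<t_i<Tk$. A failure thus requires

$$\lfloor T(d_i+1)/\epsilon\rfloor+s\equiv-1\pmod T. \tag{9}$$

Each copy has $n+1$ rounds. It starts with $r=c$ and with $K=N$ held at level $\|c\|_\infty$. A round performs Step 1 by Lemma 5, computes $\mu=\|r\|_\infty$, and moves the bits of $K$ to level $\mu$, which is possible by (6) and (b). It then finds the digits of $\tilde d$ as above. Step 3 consists of rational LP problems of polynomial encoding length, so it is performed by (a) and Khachiyan's theorem [7]. The new $K$ is then held at level $\|r\|_\infty$, as the next round requires.

No stopping test is needed. Once $r=0$, the level and all held bits are zero. The later equations then have the zero solution and add nothing to $\varphi$.

Fix $c$. By Section 2, at most $n^2$ numbers $d_i$ occur over all runs of the algorithm. Each satisfies (9) for exactly one $s$. For every other $s$, induction on the rounds shows that copy $s$ follows a run of the algorithm and outputs $f(c)$. So at least $n^2+1$ of the $T$ outputs equal $f(c)$, and their median is $f(c)$ whatever the other copies compute. The median is found by a sorting network of maxima and minima. ■

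Lemmas 3 and 6 give our main result.

**Theorem 1** *Let $P$ be nonempty and bounded, and let the real matrix $(A,b)$ be $\Delta$-conditioned. There are an MDP (2), states $j^+$ and $j^-$, and a number $\lambda>0$ such that (3) holds for every $c\in\mathbb R^n$. The number of states is polynomial in $m$, $n$, and $\log\Delta$. So is the number of arithmetic operations and comparisons needed to construct the MDP from $A$, $b$, and $\Delta$. For rational data, the MDP is rational and is constructed in polynomial time.*

## 4 Optimal solutions and an arbitrary right-hand side

We first show how to recover an optimal solution. Suppose that (1) has one for $c$, and that (3) holds for all cost vectors for which (1) has one.

Run Dantzig's rule on (4) with the costs $c(\eta)=c+(\eta,\eta^2,\dots,\eta^n)^T$, comparing polynomials in $\eta$ lexicographically. This is an ordinary run for all small $\eta>0$, so it takes $O(S^3\log S)$ pivots. Its final basis is also optimal for $c$.

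At that basis, each reduced cost is a linear form in the cost vector. If the form is not identically zero, it is a nonzero polynomial along $c(\eta)$. So, for each small $\eta>0$, the basis is optimal on a neighborhood of $c(\eta)$. We may take this neighborhood inside $\{c'\mid c'\ge c\}$, where (1) has optimal solutions.

On the neighborhood, (3) reads $f(c')=\hat x^Tc'$, for a vector $\hat x$ obtained from the basis inverse. An optimal solution $x$ for $c(\eta)$ satisfies $x^Tc'\ge\hat x^Tc'$ there, with equality at $c(\eta)$. Hence $x=\hat x$. Letting $\eta\to0$, we see that $\hat x$ is optimal for $c$.

Next we consider the setting of [10]. Let $A$ be an integer matrix of rank $m$ with largest absolute subdeterminant $\Delta$. Let $b$ be any rational vector for which $P$ is nonempty.

Frank and Tardos [2] show that, for a positive integer $M$, one can find in polynomial time an integer vector $\bar b$ with $\|\bar b\|_\infty\le2^{4m^3}M^{m(m+2)}$ such that $g^T\bar b$ and $g^Tb$ have the same sign for all integer $g$ with $\|g\|_1\le M-1$. We take $M=m\Delta+1$. This covers every row $g^T$ of the adjugate of a basis matrix, so $b$ and $\bar b$ have the same feasible bases.

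Let $\theta=\Delta+1$, let $A_j$ be the $j$-th column of $A$, and put

$$b^i=\theta^{n+1}\bar b+\sum_{j=1}^n\theta^jA_j+e_i\qquad(i=0,\dots,m),$$

where $e_0=0$ and $e_1,\dots,e_m$ are the unit vectors. For an adjugate row $g^T$, the integers $g^TA_j$ and $g^Te_i$ are at most $\Delta$ in absolute value, and some $g^TA_j$ is nonzero. So the sign of $g^Tb^i$ is that of its leading nonzero coefficient in $\theta$. This sign does not depend on $i$, and it equals the sign of $g^Tb$ unless $g^Tb=0$. Thus a basis feasible for $b^0$ is feasible for $b$ and for every $b^i$.

The vector $b^0$ lies in the cone of the columns of $A$. If (1) has an optimal solution, there is therefore a dual feasible basis $B$ that is feasible for $b^0$. It is optimal for $b$ and for every $b^i$. Let $f_i(c)$ be the optimal value for the right-hand side $b^i$. The dual optimal solution $y=(A_B^T)^{-1}c_B$ of (1) satisfies

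$$y_i=f_i(c)-f_0(c),\qquad f(c)=b^Ty. \tag{10}$$

To the problem with right-hand side $b^i$, add a slack variable of cost zero and the equation $\sum_{j=1}^{n+1}x_j=m^2\Delta\|b^i\|_\infty$. This makes the region bounded and cuts off no vertex, so it preserves $f_i(c)$ whenever that value is finite. The new data are integers of polynomial length. By Hadamard's inequality, they are $\Delta'$-conditioned with $\log\Delta'$ polynomial.

We apply Lemma 6 to these $m+1$ problems, append the equations (10), and apply Lemma 3. The size of $b$ affects the coefficients of the MDP, but not the bound on its number of states. We have proved the following.

**Theorem 2** *Suppose that $P$ is nonempty and that one of the following holds.*

1. *$P$ is bounded and $(A,b)$ is $\Delta$-conditioned.*
2. *$A$ is an integer matrix of rank $m$ with largest absolute subdeterminant $\Delta$, and $b$ is rational.*

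*Then, without reading $c$, we can construct the constraints of a nondegenerate problem (4) with $S$ polynomial in $m$, $n$, and $\log\Delta$, and with the following property. Whenever (1) has an optimal solution, one run of Dantzig's rule on (4), from any feasible basis and with lexicographically perturbed costs, yields an optimal solution of (1) in $O(S^3\log S)$ pivots.*

*In case 2, the run also yields a vector $y$. It is dual optimal for (1) if $A^Ty\le c$, and otherwise (1) is unbounded.*

## 5 Polytopes given by an optimization algorithm

In this section, each instance of a problem specifies a nonempty rational polytope $P\subset\mathbb R^n$, possibly with exponentially many facets. We assume that $n$ and the encoding lengths of the vertices are polynomial in the length of the instance. "Polynomial" now refers to this length. Let $f(c)=\min_{x\in P}c^Tx$.

Suppose that an optimal point can be found in polynomial time for every rational $c$. By [3, Sections 6.4 and 6.5], the following tasks then also take polynomial time:

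- optimizing over the intersection of $P$ with given rational half-spaces;
- writing a rational point of $P$ as a convex combination of vertices;
- finding the affine hull of $P$, or of the smallest face containing a rational point $x\in P$. The latter is the affine hull of $P\cap(2x-P)$.

We modify the algorithm of Section 2 by using faces in place of index sets. A face $F$ is encoded by the reduced row echelon equations of its affine hull. Let $\Pi_F$ be the orthogonal projection onto the direction space of $F$, and let $x_F$ be the point of $\operatorname{aff}F$ nearest to the origin. The analogue of (5) is

$$r^Tx=(\Pi_Fr)^Tx+r^Tx_F\ \ (x\in F),\qquad\Pi_{F'}\Pi_F=\Pi_{F'}\ \ (F'\subset F).$$

Step 1 now only multiplies computed numbers by fractions $p/q$ supplied by a Boolean circuit. Let $|p|\le2^\ell$ and $1\le q\le2^\ell$, with $\ell\ge1$, and put $k=2\ell+6$. The product $y=(p/q)t$ satisfies

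$$y=2^{-k}\lfloor2^k/q\rfloor\,p\,t+2^{-k}(2^k\bmod q)\,y .$$

The first term is computed by (c). The second is a sum of $\ell$ products of a bit and $y$, with coefficients at most $2^{\ell-k}\le1/(64\ell)$. So Lemma 4 computes $y$, and this replaces Lemma 5.

For $0\le\tau\le\infty$, the *layer* $F_\tau$ is the smallest face containing all vertices of cost at most $f(c)+\tau$. The layers form a chain of at most $n+1$ faces, and the largest is $P$.

For a face $G$, put $\delta_G(x)=\|x-x_G-\Pi_Gx\|_\infty$. Choose a power of two $\Gamma\ge8n$ of polynomial length such that every vertex $\bar x$ has $\|\bar x\|_1\le\Gamma$, and $\delta_G(\bar x)\ge1/\Gamma$ for every nonempty face $G$ not containing $\bar x$. Again let $\epsilon=\Gamma^{-4n-11}$. The next lemma replaces Step 3.

**Lemma 7** *Let $F$ be a layer with $\mu=\|\Pi_Fc\|_\infty>0$, and let $d=\Pi_Fc/\mu$. From $F$ and a rational vector $\tilde d$ with $\|\tilde d-d\|_\infty\le\epsilon$, a strictly smaller layer can be found in polynomial time.*

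**Proof:** For $x\in F$, put

$$e(x)=d^Tx-\min_{x'\in F}d^Tx'=(c^Tx-f(c))/\mu,\qquad\tilde e(x)=\tilde d^Tx-\min_{x'\in F}\tilde d^Tx'.$$

Then $|e(x)-\tilde e(x)|\le2\Gamma\epsilon$. Let $F[\eta]$ be the smallest face containing the vertices of $F$ with $e\le\eta$. If $F[\eta]\ne F$, then $\eta\mu$ is below the threshold of $F$, so $F[\eta]$ is the layer $F_{\eta\mu}$.

We claim that $F[\Gamma^{-3}]\ne F$. Otherwise, let $x$ be the average of an affine basis of the vertices with $e\le\Gamma^{-3}$. Each facet of $F$ misses a member of this basis. So $x$ is at Euclidean distance at least $1/((n+1)\Gamma)\ge\Gamma^{-2}$ from the affine hull of that facet. Hence $x-\Gamma^{-2}d/\|d\|_2\in F$. This gives $e(x)\ge\Gamma^{-2}$, a contradiction.

For $\eta\ge2\Gamma\epsilon$, we compute a face $G(\eta)$ as follows. Start with a vertex of $F$ with $\tilde e=0$, and let $G$ always be the smallest face containing the vertices chosen so far. By $2n$ linear optimizations, look for $x\in F$ with $\tilde e(x)\le2\eta$ and $\delta_G(x)\ge1/\Gamma$. If there is none, stop. Otherwise, write $x$ as a convex combination of vertices. Since $\delta_G$ is convex and at most $2\Gamma$ on $P$, the vertices outside $G$ have total weight at least $1/(2\Gamma^2)$. So one of them has $\tilde e\le4\Gamma^2\eta$. Choose it and repeat.

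The dimension of $G$ increases each time, so there are at most $n$ repetitions. Every chosen vertex has $e\le\Gamma^3\eta$. At the end, every vertex with $e\le\eta$ is in $G$. Thus

$$F[\eta]\subset G(\eta)\subset F[\Gamma^3\eta].$$

Compute $G_t=G(\Gamma^{-3t})$ for $t=1,\dots,n+2$. Then $G_{t+1}\subset F[\Gamma^{-3t}]\subset G_t$. Two consecutive members of this chain of nonempty faces are equal. Their common value is $F[\Gamma^{-3t}]$, which by the claim is a layer different from $F$. ■

**Theorem 3** *For a family of nonempty rational polytopes with ambient dimension and vertex encoding lengths polynomial in the length of the instance, the following are equivalent.*

1. *Linear optimization over $P$ with rational costs can be done in polynomial time.*
2. *In polynomial time, one can construct a rational MDP (2), states $j^+$ and $j^-$, and a rational $\lambda>0$ such that (3) holds for every real $c$.*

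**Proof:** Assume 1. With the two replacements above, the proof of Lemma 6 applies, starting from $F=P$. Lemma 3 then gives 2. Conversely, assume 2. The simplex run at the beginning of Section 4 finds an optimal point in polynomial time. ■

## 6 Necessity of cycles

An MDP is *acyclic* if the graph with an arc $j\to k$ whenever some $p_{jak}>0$ has no directed cycle. Consider the polytope

$$x_0+\sum_{i=1}^k2^{i-1}x_i=1,\qquad x_i+x_i'=x_0\ \ (i=1,\dots,k),\qquad x,x'\ge0. \tag{11}$$

It has $\log\Delta=O(k)$ by Hadamard's inequality. So Theorem 1 represents it by an MDP of encoding length polynomial in $k$.

**Theorem 4** *Every representation (3) of the polytope (11) by an acyclic MDP, with rational probabilities and rational $\lambda$, has encoding length $\Omega(2^k)$.*

**Proof:** For each integer $q\in\{1,\dots,2^k\}$, choose each $x_i\in\{0,x_0\}$ according to the binary digits of $q-1$. This gives a vertex with $x_0=1/q$. On some open set of costs, this vertex is optimal and a fixed policy is optimal for the MDP.

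Compare the coefficients of the cost of $x_0$ in (3). By acyclicity, $1/q$ is a signed sum over paths, and each term is $\lambda$ times a product of distinct entries $p_{jak}$. So $q$ divides the product of the denominators of all the data. That product is therefore at least $\operatorname{lcm}(1,\dots,2^k)$, whose logarithm is $\Omega(2^k)$ by Chebyshev's estimate. ■

The same argument applies to $(\max,+,-)$ circuits with rational scalar multiplications, and to feedforward ReLU networks with rational weights.

## 7 Concluding remarks

The bound of Kitahara and Mizuno appears to concern a narrow class of LP problems. Theorems 1 and 3 show that, with one subtraction, already the MDPs in this class express general LP and all polynomial-time linear optimization over rational polytopes with short vertices.

The construction has three limitations.

- The simplex method runs on (4), so we obtain no short path on the edges of $P$.
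- The MDP contains circuits for rational LP, and its size is a polynomial of large degree. We claim no gain in running time over [12], over [13] for real data, or over the strongly polynomial algorithm announced in [16].
- The number of states depends on $\log\Delta$. We do not know whether a number polynomial in $m$ and $n$ alone suffices for every real $(A,b)$.
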